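# Adaptive Convexification with Generic Exact Termination for Semi-Infinite Programs with Arbitrary Compact Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive convexification methods for nonconvex semi-infinite programs have feasible iterates and reach an approximately stationary point in finitely many steps. We give a variant that admits the tolerance zero. Let the data be $C^2$ and the index set compact. For almost every perturbation from a fixed finite-dimensional polynomial family, the number of iterations is bounded independently of the tolerance, and with tolerance zero the method stops at an exact Karush–Kuhn–Tucker point. The bound depends on the instance and is not quantified.

An iteration computes, to the given tolerance, a stationary point of a consistent problem with finitely many convex lower level problems. Given convergent Hessian bounds, these problems are explicit if the index set is described by $C^2$ inequalities satisfying the Guignard constraint qualification. For a general compact index set they involve its moment sets of order two. In contrast, methods that cover an $m$-dimensional index set by boxes can need order $\epsilon^{-(m-1)/2}$ boxes on an open set of perturbations.

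## 1 Introduction

The subject of this paper is the semi-infinite program

$$SIP:\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\text{for all } y\in Y,$$

whose feasible set is denoted by $M\subset X$. Chebyshev approximation, design centering and robust optimization lead to problems of this type, cf. [15]. Neither $f$, $g$ nor $Y$ is assumed to have any convexity property. Deciding whether $x\in M$ therefore amounts to maximizing $g(x,\cdot)$ globally over $Y$.

Adaptive convexification avoids this global problem. It subdivides the index set into boxes, overestimates $g$ on each box by a function concave in $y$, computes a stationary point of the resulting problem, and splits the boxes that carry active indices. The method is due to Floudas and Stein [14] for intervals. Stein and Steuermann [24, 25] extended it to arbitrary index sets. Their main theorem ([25, Theorem 4.3.4], with variants in Theorems 3.3.6, 5.1.10, 5.2.9 and 6.2.3) gives finite termination for *positive* tolerances. The output is feasible and approximately stationary in the sense of John, with indices that are approximately active and close to $Y$.

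The later results known to us for general nonconvex data also keep a positive tolerance or pass to a limit. The feasible method of Wang and Yuan [27] reaches approximate Karush–Kuhn–Tucker (KKT) points. The algorithm of Djelassi and Mitsos [8] finds feasible $\epsilon$-optimal points by global solves. Bigi and Tomassini [5] prove stationarity of cluster points. Melcher et al. [19] obtain bounds polynomial in $1/\epsilon$, assuming among other things strong concavity or a Polyak–Łojasiewicz inequality in $y$. Seidel and Küfer [22] obtain quadratic convergence from global lower level solves, under assumptions that include the reduction ansatz, strong stability and unique lower level solutions.

Exactness is known in more special situations. Cerulli et al. [6] give sufficient conditions for the optimality of a semidefinite restriction of convex semi-infinite programs with quadratic lower level problems. In box-constrained optimization, the $\alpha$BB relaxation [1] can be exact on small boxes around a nondegenerate minimizer, which Dym [11] calls eventual exactness.

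Our standing hypothesis is the following.

**Assumption 1.** *The set $X\subset\mathbb R^n$ is nonempty, compact and convex. The set $Y\subset\mathbb R^m$ is nonempty and compact, and lies in an axis-parallel cube $B^0$ of edge length $h_0$. Moreover $f\in C^2(\mathbb R^n)$ and $g\in C^2(\mathbb R^n\times\mathbb R^m)$.*

Let $\Theta$ be the finite-dimensional space of triples $\theta=(a,a',p)$, where $a,a'\in\mathbb R^n$ and $p$ is a polynomial on $\mathbb R^m$ of degree at most $2n+2$. The problem $SIP_\theta$, with feasible set $M_\theta$, has the data

$$f_\theta(x)=f(x)+\langle a,x\rangle,\qquad g_\theta(x,y)=g(x,y)+\langle a',x\rangle+p(y).$$

The sets $X$ and $Y$ are never perturbed.

We keep the scheme of [25] and change the relaxation. An index $y$ is replaced by a pair of a mean and a covariance matrix, taken from what we call a *tight lifting* of $Y$. Every compact set has a tight lifting, formed by its moment sets. An explicit one exists if $Y$ is given by $C^2$ inequalities satisfying the Guignard constraint qualification.

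Under Assumption 1, with a tight lifting and convergent Hessian bounds, Theorem 3.3.6 shows the following for Lebesgue almost every $\theta$.

- Started from a consistent subproblem, the algorithm stops after a number of iterations that is bounded independently of the tolerance $\epsilon\in[0,1]$ and of the points returned by the subproblem solver.
- For $\epsilon=0$ it returns an exact KKT point of $SIP_\theta$, with exactly active indices in $Y$.
- For every sufficiently fine subdivision, the subproblem has the same stationary points and the same global minimizers as $SIP_\theta$.

Without any perturbation the algorithm stops after $O(\epsilon^{-m/2})$ iterations if $\epsilon>0$. As in [25], one solution of a subproblem counts as one iteration.

For smooth data and regularly described index sets, the generic structure of $SIP$ is classical [17]. For semi-algebraic problems, generic quadratic growth is shown in [9] by a Sard-type theorem. Neither setting covers an arbitrary compact $Y$. We follow the same general plan, but use Alexandrov's theorem and the area formula in place of a smooth or algebraic structure.

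Section 2 collects the tools. Section 3 presents the algorithm, the convergence results and two examples. These show that the algorithms of [25] do not have the above properties and that the exceptional null set is needed. Hessian bounds and tight liftings are constructed in Section 4, and Section 5 contains final remarks.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\mathbb S^m$ for the symmetric matrices with $\langle A,S\rangle=\operatorname{tr}(AS)$, and $\mathcal H^m$ for the $m$-dimensional Hausdorff measure. Rademacher's theorem, the Lebesgue density theorem, Lipschitz extension and the area formula are used as in [12].

### 2.1 Stationarity conditions

Let $N_X(x)$ be the normal cone of $X$ at $x$, and let $\Pi$ be the projection onto $X$. For $x\in X$ we have $\eta\in N_X(x)$ if and only if $\Pi(x+\eta)=x$.

A point $x\in M$ is *stationary* if, for some $q\in\{0,\dots,n+1\}$, there are indices $y^1,\dots,y^q\in Y$ with $g(x,y^k)=0$, nonnegative multipliers $\kappa,\lambda_1,\dots,\lambda_q$ with sum one, and $\eta\in N_X(x)$ such that

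$$\kappa\nabla f(x)+\sum_{k=1}^q\lambda_k\nabla_xg(x,y^k)+\eta=0. \tag{2.1}$$

It is a *KKT point* if this holds with $\kappa>0$.

**Theorem 2.1.1** (John [16]). *Every local minimizer is stationary. This holds for any compact metric index set, provided that $f$ is $C^1$ and that $g$ and $\nabla_xg$ are jointly continuous.*

The version with a convex set $X$ follows from [7, Theorem 2.8.2 and the corollary to Proposition 2.4.3], applied to $\max\{f(\cdot)-f(x),\max_y g(\cdot,y)\}$, and from Carathéodory's theorem.

### 2.2 Normals of a compact set

For $s>0$ put

$$\mathcal N_s=\Big\{(y,w)\in Y\times\mathbb R^m\ \Big|\ \langle w,y'-y\rangle\le\tfrac1{4s}|y'-y|^2\text{ for all }y'\in Y\Big\},$$

and let $D_s=\{y+sw\mid (y,w)\in\mathcal N_s\}$. The union $\mathcal N$ of all $\mathcal N_s$ is the proximal normal bundle of $Y$. If $x\in M$, $y\in Y$ and $g(x,y)=0$, then $y$ maximizes $g(x,\cdot)$ on $Y$, and Taylor's formula on $B^0$ gives

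$$(y,\nabla_yg(x,y))\in\mathcal N_s\quad\text{for all sufficiently small }s>0. \tag{2.2}$$

For each $\xi\in\mathbb R^m$ fix a nearest point $P(\xi)\in Y$. The next estimate is of a type that goes back to Federer [13].

**Lemma 2.2.1.** *For $(y,w)\in\mathcal N_s$ we have $P(y+sw)=y$. The set $D_s$ is closed, and $P$ is Lipschitz on $D_s$.*

*Proof.* Let $\xi=y+sw$. For $y'\in Y$,
$$|y'-\xi|^2-|y-\xi|^2=|y'-y|^2-2s\langle w,y'-y\rangle\ge\tfrac12|y'-y|^2,$$
so $P(\xi)=y$. The set $D_s$ is closed because $\mathcal N_s$ is closed and $Y$ is compact. If also $(y',w')\in\mathcal N_s$ and $\xi'=y'+sw'$, adding the two defining inequalities gives $\langle\xi-\xi',y-y'\rangle\ge\frac12|y-y'|^2$. Hence $|y-y'|\le2|\xi-\xi'|$. □

As in Asplund [3], consider the convex function
$$\psi(\xi)=\max_{y\in Y}\big(\langle\xi,y\rangle-\tfrac12|y|^2\big).$$
The maximum is attained at $P(\xi)$, so $P(\xi)\in\partial\psi(\xi)$. Alexandrov's theorem [26, Theorem 14.25] states that at almost every point a finite convex function has a second order expansion and its subdifferential has the corresponding first order expansion. Thus for almost every $\xi$ there is a symmetric $J\succeq0$ with

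$$\begin{aligned}\psi(\xi+e)&=\psi(\xi)+\langle P(\xi),e\rangle+\tfrac12e^TJe+o(|e|^2),\\ P(\xi+e)&=P(\xi)+Je+o(|e|).\end{aligned} \tag{2.3}$$

We call such a $\xi$ an *Alexandrov point*.

**Definition 2.2.2.** *A matrix $A\in\mathbb S^m$ supports $Y$ at $(\bar y,w)\in\mathcal N$ if*
$$\langle w,y-\bar y\rangle+\tfrac12(y-\bar y)^TA(y-\bar y)\le o(|y-\bar y|^2)\quad\text{as }y\to\bar y\text{ in }Y.$$

The following lemma describes $Y$ to second order. It is an instance of the duality of second order epi-derivatives [21, Chapter 13], and we include the short proof.

**Lemma 2.2.3.** *Let $(\bar y,w)\in\mathcal N_s$, and let $\xi=\bar y+sw$ be an Alexandrov point with matrix $J$. Let $T$ be the range and $J^+$ the pseudoinverse of $J$. Put*
$$A_0=\tfrac1s(J^+-I),\qquad A_\tau=\tfrac1s\big((J+\tau I)^{-1}-I\big)\quad(\tau>0).$$

*(i) For every $\tau>0$ the matrix $A_\tau$ supports $Y$ at $(\bar y,w)$.*

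*(ii) For every $u\in T$ there are $y_t\in Y$ such that, as $t\downarrow0$,*
$$y_t=\bar y+tu+o(t),\qquad\langle w,y_t-\bar y\rangle=-\tfrac{t^2}2u^TA_0u+o(t^2).$$
*In particular $\langle w,u\rangle=0$.*

*Proof.* Let $y\in Y$ and $v=y-\bar y$. The definition of $\psi(\xi+e)$ and (2.3) give
$$s\langle w,v\rangle+\langle e,v\rangle-\tfrac12|v|^2\le\psi(\xi+e)-\psi(\xi)-\langle\bar y,e\rangle=\tfrac12e^TJe+o(|e|^2),$$
with equality for $y=P(\xi+e)$. For (i) take $e=Rv$ with $R=(J+\tau I)^{-1}$, and use $RJR\preceq R$. For (ii) take $e=tJ^+u$ and $y_t=P(\xi+e)$. Then $v=tu+o(t)$, and the equality becomes $s\langle w,v\rangle=\frac{t^2}2(|u|^2-u^TJ^+u)+o(t^2)$. □

### 2.3 A transversality lemma

The usual parametric transversality argument has the following Lipschitz form.

**Lemma 2.3.1.** *Let $E\subset\mathbb R^N$ be a Borel set and $Q>N$. Let $F_0:\mathbb R^N\to\mathbb R^N$ and $\Lambda:\mathbb R^N\to\mathbb R^{N\times Q}$ have locally Lipschitz restrictions to $E$, and let $\Lambda(z)$ have rank $N$ for $z\in E$. Put*
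$$F(z,\theta)=F_0(z)+\Lambda(z)\theta,\qquad Z=\{(z,\theta)\in E\times\mathbb R^Q\mid F(z,\theta)=0\}.$$
*The following sets project onto Lebesgue null sets of parameters $\theta$:*

*(i) every Borel set $Z'\subset Z$ whose fibre over almost every $z\in E$ is null in the $(Q-N)$-dimensional affine space $\{\theta\mid F(z,\theta)=0\}$;*

*(ii) the set of $(z,\theta)\in Z$ such that $F_0$ and $\Lambda$ are differentiable at $z$ and $D_zF(z,\theta)$ is singular.*

*Proof.* After splitting $E$ into finitely many Borel sets, we may assume that $N$ fixed columns of $\Lambda$ form a matrix $\Lambda'$ that is invertible on $E$. Write $\Lambda=(\Lambda',\Lambda'')$ and $\theta=(\theta',\theta'')$ accordingly. Then $F(z,\theta)=0$ is equivalent to
$$\theta=\Psi(z,\theta''):=\Big(-\Lambda'(z)^{-1}\big(F_0(z)+\Lambda''(z)\theta''\big),\ \theta''\Big).$$
The set $E\times\mathbb R^{Q-N}\subset\mathbb R^Q$ is a countable union of Borel sets on which $\Psi$ is Lipschitz. Hence $\Psi$ maps its null subsets to null sets.

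In case (i), the Borel set of all $(z,\theta'')$ with $(z,\Psi(z,\theta''))\in Z'$ is null by Fubini's theorem. The assertion follows.

At the points in (ii), $\Psi$ is differentiable and $|\det D\Psi|=|\det(\Lambda'^{-1}D_zF)|=0$. Take a Borel set on which $\Psi$ is Lipschitz, and a Lipschitz extension $\tilde\Psi$ of this restriction to $\mathbb R^Q$. Almost every point of the set is a density point at which $\tilde\Psi$ is differentiable. At such a point $D\tilde\Psi=D\Psi$ whenever $D\Psi$ exists. Up to a null set, the points in question therefore lie in $\{\det D\tilde\Psi=0\}$. The image of this set is null by the area formula. □

## 3 The Lifted Adaptive-Convexification Algorithm

### 3.1 Relaxation and reformulation

By a *cube* we mean a closed cube obtained from $B^0$ by repeated splitting into $2^m$ congruent parts. Its edge length is $h_B$. A *tessellation* $\mathcal B$ is a finite family of cubes with disjoint interiors and union $B^0$. Its *mesh* is the largest edge length.

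**Definition 3.1.1.** *A lifting of $Y$ assigns to each cube $B$ a compact, possibly empty, set $K_B\subset B\times\mathbb S^m$ such that:*

*(K1) $S\succeq0$ and $\operatorname{tr}S\le mh_B^2/4$ for $(y,S)\in K_B$, and $\{(y,S+yy^T)\mid(y,S)\in K_B\}$ is convex;*

*(K2) $(y,0)\in K_B$ if and only if $y\in Y\cap B$;*

*(K3) $K_{B'}\subset K_B$ for $B'\subset B$.*

*The lifting is tight at $(\bar y,w)\in\mathcal N$ if, for every $A$ that supports $Y$ at $(\bar y,w)$ and every $\beta>0$, there is a neighborhood $U$ of $\bar y$ with*
$$\langle w,y-\bar y\rangle+\tfrac12\langle A,W\rangle\le\beta\operatorname{tr}W,\qquad W:=S+(y-\bar y)(y-\bar y)^T, \tag{3.1}$$
*for all cubes $B\subset U$ and all $(y,S)\in K_B$. It is called tight if it is tight at $\mathcal H^m$-almost every point of $\mathcal N$.*

One may think of $y$ and $S$ as the mean and covariance of a distribution on $Y\cap B$. Linearizing second moments in this way is the idea of Shor's relaxation [23] and of the moment method [18].

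**Definition 3.1.2.** *Hessian bounds for $g$ are $C^1$ maps $H_B:\mathbb R^n\to\mathbb S^m$, one for each cube, with the following properties. There are a constant $L$ and a nondecreasing function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that for all $x\in X$:*

*(H1) $D_y^2g(x,y)\preceq H_B(x)\preceq D_y^2g(x,y)+\omega(h_B)I$ for $y\in B$;*

*(H2) $|\nabla_x\langle H_B(x),S\rangle|\le L\operatorname{tr}S/h_B$ for $S\succeq0$;*

*(H3) $H_{B'}(x)\preceq H_B(x)$ for $B'\subset B$.*

Under Assumption 1, Hessian bounds and tight liftings always exist, see Section 4. Given a lifting and Hessian bounds, define
$$\breve g_B(x,y,S)=g(x,y)+\tfrac12\langle H_B(x),S\rangle$$
and the problem
$$SIP(\mathcal B):\qquad\min_{x\in X}f(x)\quad\text{s.t.}\quad\breve g_B(x,y,S)\le0\quad\text{for all }(y,S)\in K_B,\ B\in\mathcal B.$$
Its feasible set is denoted by $M(\mathcal B)$.

To see the relation to [25], let $B=[\underline b,\overline b]$ and replace $H_B$ by $\alpha I$ with $\alpha\ge0$. Maximizing over all $S\succeq0$ with $S_{ii}\le(y_i-\underline b_i)(\overline b_i-y_i)$ then yields the $\alpha$BB overestimator $g(x,y)+\frac\alpha2\langle y-\underline b,\overline b-y\rangle$. For quadratic programs this connection is studied in [2].

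By (K1), (H1) and (H2) there is a constant $c_0$ such that, for all cubes $B$, all $x\in X$ and all $(y,S)\in K_B$,

$$\begin{aligned}|\breve g_B(x,y,S)-g(x,y)|&\le c_0\operatorname{tr}S,\\ |\nabla_x\breve g_B(x,y,S)-\nabla_xg(x,y)|&\le c_0\sqrt{\operatorname{tr}S}.\end{aligned} \tag{3.2}$$

Compactness of $K_{B^0}$ and (K2) show that

$$\chi(\epsilon):=\max\{\operatorname{dist}(y,Y)\mid(y,S)\in K_{B^0},\ \operatorname{tr}S\le\epsilon\}\ \to\ \chi(0)=0\quad\text{as }\epsilon\downarrow0. \tag{3.3}$$

**Lemma 3.1.3.**

*(i) In the variables $y$ and $S+yy^T$, maximizing $\breve g_B(x,\cdot,\cdot)$ over $K_B$ is a convex problem for each $x\in X$.*

*(ii) If $\mathcal B'$ refines $\mathcal B$, then $M(\mathcal B)\subset M(\mathcal B')\subset M$.*

*(iii) If $x\in X$ and $g(x,\cdot)<0$ on $Y$, then $x\in M(\mathcal B)$ for every $\mathcal B$ of sufficiently small mesh.*

*Proof.* We have
$$\breve g_B=\big(g(x,y)-\tfrac12y^TH_B(x)y\big)+\tfrac12\langle H_B(x),S+yy^T\rangle.$$
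The first term is concave on $B$ by (H1), so (i) follows from (K1). The first inclusion in (ii) follows from (K3) and (H3), the second from (K2). Part (iii) follows from (K1), (K3), (3.2) and (3.3). □

### 3.2 Algorithm

The subproblems may be solved inexactly, in the following sense.

**Definition 3.2.1.** *Let $\epsilon\ge0$. An $\epsilon$-configuration at $x\in M$ consists of cubes $B^1,\dots,B^q$ with $0\le q\le n+1$, not necessarily distinct, pairs $(y^k,S^k)\in K_{B^k}$, nonnegative multipliers $\kappa,\lambda_1,\dots,\lambda_q$ with sum one, and $\eta\in N_X(x)$, such that*
$$\Big|\kappa\nabla f(x)+\sum_{k=1}^q\lambda_k\nabla_x\breve g_{B^k}(x,y^k,S^k)+\eta\Big|\le\epsilon, \tag{3.4}$$
$$-\epsilon^2\le\breve g_{B^k}(x,y^k,S^k)\le0,\qquad k=1,\dots,q. \tag{3.5}$$

Thus $x\in M(\mathcal B)$ is stationary for $SIP(\mathcal B)$ exactly if it has a $0$-configuration with cubes in $\mathcal B$.

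---

**Algorithm 1** (Lifted adaptive convexification)

Choose $\epsilon\in[0,1]$ and a tessellation $\mathcal B$ with $M(\mathcal B)\ne\emptyset$.

1. Compute any $x\in M(\mathcal B)$ together with an $\epsilon$-configuration at $x$ whose cubes belong to $\mathcal B$.
2. If $\operatorname{tr}S^k\le\epsilon$ for all $k$, stop and return $x$, the indices $y^k$ and the multipliers.
3. Otherwise split each of $B^1,\dots,B^q$ into $2^m$ cubes and go to Step 1.

---

By Lemma 3.1.3 (ii), each iterate is feasible for $SIP$ and for all later subproblems. Each subproblem thus has a nonempty compact feasible set and a minimizer. By Theorem 2.1.1, Step 1 always has an admissible output.

### 3.3 Convergence results

We begin with the statement that needs neither tightness nor a perturbation.

**Proposition 3.3.1.** *For $\epsilon>0$, Algorithm 1 stops after at most $1+2\big(mh_0^2/(4\epsilon)\big)^{m/2}$ iterations. Whenever it stops, for $\epsilon\ge0$, its output satisfies $x\in M$ and*
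$$\Big|\kappa\nabla f(x)+\sum_k\lambda_k\nabla_xg(x,y^k)+\eta\Big|\le(1+c_0)\sqrt\epsilon,$$
$$|g(x,y^k)|\le(1+c_0)\epsilon,\qquad\operatorname{dist}(y^k,Y)\le\chi(\epsilon).$$

*Proof.* There are at most $2(h_0/h)^m$ cubes with edge length larger than $h$, and each is split at most once. By (K1), every iteration that does not stop splits a cube with edge length larger than $2\sqrt{\epsilon/m}$. This gives the count. The estimates follow from (3.2)–(3.5). □

To treat $\epsilon=0$ we write stationarity for $SIP_\theta$ as a square system of Lipschitz equations. For $X$ we use Robinson's normal map [20], and for $Y$ we use Lemma 2.2.1.

Fix $r\in\{0,\dots,n+1\}$ and $s\in\{1,\frac12,\frac13,\dots\}$. With $z=(\zeta,\mu,\xi^1,\dots,\xi^r)\in\mathbb R^n\times\mathbb R^r\times(\mathbb R^m)^r$ associate
$$x=\Pi(\zeta),\qquad\kappa=1-\sum_i\mu_i,\qquad y^i=P(\xi^i),\qquad w^i=\tfrac1s(\xi^i-y^i),$$
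and put
$$F(z,\theta)=\begin{pmatrix}\kappa\nabla f_\theta(x)+\sum_i\mu_i\nabla_xg_\theta(x,y^i)+\zeta-x\\ \big(g_\theta(x,y^i)\big)_{i=1,\dots,r}\\ \big(\nabla_yg_\theta(x,y^i)-w^i\big)_{i=1,\dots,r}\end{pmatrix}. \tag{3.6}$$
Let $E_{r,s}$ be the Borel set of those $z$ for which all $\xi^i$ lie in $D_s$ and the $y^i$ are pairwise distinct.

Every solution of the stationarity conditions for $SIP_\theta$ yields a zero of $F(\cdot,\theta)$ in some $E_{r,s}$. Indeed, merge equal indices and add their multipliers, choose $s$ by (2.2), and put $\zeta=x+\eta$ and $\xi^i=y^i+s\nabla_yg_\theta(x,y^i)$.

**Definition 3.3.2.** *The parameter $\theta$ is regular if the following holds for all $r,s$ and every $z\in E_{r,s}$ with $F(z,\theta)=0$ and $x\in M_\theta$.*

*(R1) $\kappa\neq0$, the map $\Pi$ is differentiable at $\zeta$, each $\xi^i$ is an Alexandrov point, and the lifting is tight at each $(y^i,w^i)$.*

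*(R2) The matrix $D_zF(z,\theta)$, which exists by (R1), is nonsingular.*

*(R3) There is $c>0$ with $g_\theta(x,y)\le-c\prod_{i=1}^r|y-y^i|^2$ for all $y\in Y$.*

**Lemma 3.3.3.** *If the lifting is tight, almost every $\theta\in\Theta$ is regular.*

*Proof.* There are countably many pairs $(r,s)$, so we may fix one. We have $F(z,\theta)=F(z,0)+\Lambda(z)\theta$ with
$$\Lambda(z)\theta=\Big(\kappa a+(1-\kappa)a',\ \big(\langle a',x\rangle+p(y^i)\big)_i,\ \big(\nabla p(y^i)\big)_i\Big).$$
By Lemma 2.2.1, $F(\cdot,0)$ and $\Lambda$ are locally Lipschitz on $E_{r,s}$.

For $z\in E_{r,s}$ the map $\Lambda(z)$ is onto. The first block is prescribed by taking $a=a'$. Arbitrary values and gradients at the $y^i$ are then attained by
$$p(y)=\sum_i\ell_i(y)\prod_{j\ne i}|y-y^j|^2$$
with affine functions $\ell_i$. Moreover, put
$$p_z(y)=\prod_{i=1}^r|y-y^i|^2,\qquad\theta_z=(0,0,p_z).$$
Then $\theta_z$ is a nonzero element of $\Theta$ with $\Lambda(z)\theta_z=0$. Hence Lemma 2.3.1 applies with $E=E_{r,s}$. Let $Z$ be the zero set defined there.

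The points $z\in E_{r,s}$ that violate (R1) lie in a Borel null set. This follows from the theorems of Rademacher and Alexandrov, and from the fact that the Lipschitz map $(y,w)\mapsto y+sw$ sends the $\mathcal H^m$-null set of non-tight pairs to a Lebesgue null set. The equation $\kappa=0$ defines a hyperplane, or the empty set if $r=0$. By Lemma 2.3.1 (i), for almost every $\theta$ all zeros in $E_{r,s}$ satisfy (R1). By Lemma 2.3.1 (ii), the same is then true of (R2).

For $c\ge0$ let $Z_c$ be the set of $(z,\theta)\in Z$ with $g_\theta(x,\cdot)\le-c\,p_z$ on $Y$. It is closed relative to $Z$. The pairs with $x\in M_\theta$ that violate (R3) form the Borel set $Z'=Z_0\setminus\bigcup_{j\ge1}Z_{1/j}$.

Suppose that $(z,\theta)$ and $(z,\theta+c\,\theta_z)$ both lie in $Z'$, with $c>0$. The second inclusion gives $g_\theta(x,\cdot)+c\,p_z\le0$ on $Y$, which contradicts the first. So every line with direction $\theta_z$ meets the fibre of $Z'$ over $z$ at most once. By Fubini's theorem this fibre is null in $\{\theta\mid F(z,\theta)=0\}$, and Lemma 2.3.1 (i) completes the proof. □

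For the next two lemmata we fix a regular $\theta$ and Hessian bounds for $g_\theta$, and we drop the subscript $\theta$. The first lemma is the central step. It says that nearly active pairs $(y,S)$ have a negligible covariance and solve the linearized lower level equations in (3.6).

**Lemma 3.3.4.** *Let $z\in E_{r,s}$ be a zero of $F(\cdot,\theta)$ with $x^*=\Pi(\zeta)\in M$. Let $(\bar y,w)$ be one of its pairs $(y^i,w^i)$, and let $J$ be the matrix from (2.3) at $\xi^i$. Put $G=D_y^2g(x^*,\bar y)$ and $C=D_x\nabla_yg(x^*,\bar y)$.*

*Consider $x^\nu\in M$, pairs $(y^\nu,S^\nu)\in K_{B^\nu}$ with $h_{B^\nu}\to0$, and positive numbers $t_\nu\to0$ such that*
$$\frac{x^\nu-x^*}{t_\nu}\to d,\qquad\frac{y^\nu-\bar y}{t_\nu}\to u,\qquad\frac{S^\nu}{t_\nu^2}\to\Sigma,\qquad\liminf_\nu\frac{\breve g_{B^\nu}(x^\nu,y^\nu,S^\nu)}{t_\nu^2}\ge0.$$
*Then $\Sigma=0$ and $\langle\nabla_xg(x^*,\bar y),d\rangle=\langle w,u\rangle=0$. The vector $u$ is determined by $z$, $i$ and $d$, and it vanishes for $d=0$. Finally, $e:=u+s(Cd+Gu)$ satisfies $Je=u$.*

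*Proof.* Let $T$, $A_0$ and $A_\tau$ be as in Lemma 2.2.3, and put
$$\Gamma=A_0-G,\qquad\Omega=\Sigma+uu^T,\qquad\Delta_\nu=\breve g_{B^\nu}(x^\nu,y^\nu,S^\nu)-g(x^\nu,\bar y).$$
Since $z$ is a zero, $g(x^*,\bar y)=0$ and $w=\nabla_yg(x^*,\bar y)$. For $y-\bar y=O(t_\nu)$, Taylor's formula at $(x^*,\bar y)$ gives
$$g(x^\nu,y)-g(x^\nu,\bar y)=\langle w+t_\nu Cd,\,y-\bar y\rangle+\tfrac12(y-\bar y)^TG(y-\bar y)+o(t_\nu^2). \tag{3.7}$$

*Upper estimate.* The cubes $B^\nu$ shrink to $\bar y$, and $H_{B^\nu}(x^\nu)\to G$ by (H1). Hence
$$\Delta_\nu=\langle w,y^\nu-\bar y\rangle+t_\nu^2\big(\langle Cd,u\rangle+\tfrac12\langle G,\Omega\rangle\big)+o(t_\nu^2).$$
By Lemma 2.2.3 (i) and (R1), inequality (3.1) applies to $A_\tau$ with any $\beta>0$, for large $\nu$. Therefore
$$\limsup_\nu\frac{\Delta_\nu}{t_\nu^2}\le\langle Cd,u\rangle-\tfrac12\langle A_\tau-G,\Omega\rangle\qquad\text{for all }\tau>0. \tag{3.8}$$

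*Lower estimate.* Let $u'\in T$, and let $y_t\in Y$ be the corresponding points from Lemma 2.2.3 (ii). Feasibility of $x^\nu$ gives $g(x^\nu,y_{t_\nu})\le0$. Thus
$$\Delta_\nu\ge g(x^\nu,y_{t_\nu})-g(x^\nu,\bar y)-o(t_\nu^2),$$
and (3.7) yields
$$\liminf_\nu\frac{\Delta_\nu}{t_\nu^2}\ge\langle Cd,u'\rangle-\tfrac12u'^T\Gamma u'\qquad\text{for all }u'\in T. \tag{3.9}$$
For the same points, $g(x^*,y_t)=-\frac{t^2}2u'^T\Gamma u'+o(t^2)$. As the $y^i$ are distinct, (R3) shows that $\Gamma$ is positive definite on $T$.

*Comparison.* By (3.8) and (3.9), $\langle(J+\tau I)^{-1},\Omega\rangle$ stays bounded as $\tau\downarrow0$. Since $\Omega\succeq0$, it follows that $\Omega$ vanishes on $\ker J$. Hence $u$ and the range of $\Sigma$ lie in $T$, and $\langle A_\tau,\Omega\rangle\to\langle A_0,\Omega\rangle$. We obtain
$$\langle Cd,u'\rangle-\tfrac12u'^T\Gamma u'\le\langle Cd,u\rangle-\tfrac12u^T\Gamma u-\tfrac12\langle\Gamma,\Sigma\rangle\qquad\text{for all }u'\in T.$$
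The choice $u'=u$ gives $\langle\Gamma,\Sigma\rangle\le0$, so $\Sigma=0$. Then $u$ is the unique maximizer on $T$ of the strictly concave function on the left. In particular $u$ is determined by $d$, and $u=0$ for $d=0$. The optimality condition is $J(\Gamma u-Cd)=0$. Because $JJ^+u=u$, it can be written as $u=Je$.

The relation $\langle w,u\rangle=0$ follows from $u\in T$. Finally, feasibility and (3.8) give
$$0\ge g(x^\nu,\bar y)=\breve g_{B^\nu}(x^\nu,y^\nu,S^\nu)-\Delta_\nu\ge-O(t_\nu^2).$$
Division by $t_\nu$ shows that $\langle\nabla_xg(x^*,\bar y),d\rangle=0$. □

**Lemma 3.3.5.** *Consider a sequence of $\epsilon_\nu$-configurations at points $x^\nu\in M$, where $\epsilon_\nu\ge0$. Let $\epsilon_\nu$ and the edge lengths of all cubes involved tend to zero. Then there are a stationary point $x^*$, a constant $c$ and a subsequence along which*
$$|x^\nu-x^*|+\sum_k\sqrt{\operatorname{tr}S^{k,\nu}}\le c\,\epsilon_\nu.$$

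*Proof.* We pass to subsequences without changing notation. Step 1 identifies the limit. Steps 2 to 4 show that a failure of the estimate contradicts (R2).

1. *Assertion: A subsequence converges to a solution of the stationarity conditions.*

   We may take $q$ constant. By (K1), $S^{k,\nu}\to0$. The vectors $\eta^\nu$ are bounded by (3.2) and (3.4), and all other data lie in compact sets. So we may assume that all data converge. The limit $x^*$ lies in $M$, and the limit $\eta^*$ lies in $N_X(x^*)$. By (3.2)–(3.5), the limits of the $y^{k,\nu}$ lie in $Y$, are active, and satisfy (2.1).

Let $z^*=(\zeta^*,\mu^*,\xi^1,\dots,\xi^r)\in E_{r,s}$ be an associated zero of $F(\cdot,\theta)$, with distinct indices $y^1,\dots,y^r$. Define $i(k)$ by $y^{k,\nu}\to y^{i(k)}$, and put
$$\zeta^\nu=x^\nu+\eta^\nu,\qquad\mu_i^\nu=\sum_{k:\,i(k)=i}\lambda_k^\nu,$$
$$t_\nu=|\zeta^\nu-\zeta^*|+|\mu^\nu-\mu^*|+\sum_k\Big(|y^{k,\nu}-y^{i(k)}|+\sqrt{\operatorname{tr}S^{k,\nu}}\Big).$$
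Then $t_\nu\to0$. Since $x^\nu=\Pi(\zeta^\nu)$ and $\Pi$ is nonexpansive, it suffices to find $c$ with $t_\nu\le c\,\epsilon_\nu$ for all large $\nu$.

Suppose there is no such $c$. Along a subsequence we then have $t_\nu>0$, $\epsilon_\nu/t_\nu\to0$ and
$$\frac{\zeta^\nu-\zeta^*}{t_\nu}\to\dot\zeta,\qquad\frac{\mu^\nu-\mu^*}{t_\nu}\to\dot\mu,\qquad\frac{y^{k,\nu}-y^{i(k)}}{t_\nu}\to u^k,\qquad\frac{S^{k,\nu}}{t_\nu^2}\to\Sigma^k,$$
where
$$|\dot\zeta|+|\dot\mu|+\sum_k\big(|u^k|+\sqrt{\operatorname{tr}\Sigma^k}\big)=1. \tag{3.10}$$
By (R1), $(x^\nu-x^*)/t_\nu\to d:=D\Pi(\zeta^*)\dot\zeta$. In what follows, a subscript $i$ at $g$, $G$, $C$ and $J$ refers to the point $(x^*,y^i)$ and to $\xi^i$.

2. *Assertion: All $\Sigma^k$ vanish, and there are vectors $e^i$ with $u^k=J_{i(k)}e^{i(k)}$ such that the last two blocks of $D_zF(z^*,\theta)\dot z$ vanish for $\dot z=(\dot\zeta,\dot\mu,e^1,\dots,e^r)$.*

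   By (3.5) and $\epsilon_\nu^2=o(t_\nu^2)$, Lemma 3.3.4 applies to each $k$. It gives $\Sigma^k=0$, and its vectors $u$ and $e$ depend on $k$ only through $i=i(k)$. Call the latter vector $e^i$. The lemma also gives
   $$\langle\nabla_xg_i,d\rangle+\langle w^i,J_ie^i\rangle=0,\qquad C_id+G_iJ_ie^i-\tfrac1s(e^i-J_ie^i)=0.$$
   Since $DP(\xi^i)=J_i$, these are the two blocks in question.

3. *Assertion: The first block of $D_zF(z^*,\theta)\dot z$ vanishes.*

   By Step 2, $\sqrt{\operatorname{tr}S^{k,\nu}}=o(t_\nu)$. With $i=i(k)$, estimate (3.2) therefore gives
   $$\nabla_x\breve g_{B^{k,\nu}}(x^\nu,y^{k,\nu},S^{k,\nu})=\nabla_xg_i+t_\nu\big(D_x^2g_i\,d+C_i^TJ_ie^i\big)+o(t_\nu).$$
   Insert this into (3.4), and use $\kappa^\nu=1-\sum_i\mu_i^\nu$ and $\eta^\nu=\zeta^\nu-x^\nu$. Subtracting the limit equation and dividing by $t_\nu$ leads to
   $$\kappa^*D^2f(x^*)d+\sum_i\mu_i^*\big(D_x^2g_i\,d+C_i^TJ_ie^i\big)+\sum_i\dot\mu_i\big(\nabla_xg_i-\nabla f(x^*)\big)+\dot\zeta-d=0.$$
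   The left-hand side is the first block.

4. *Assertion: This contradicts (3.10).*

   By (R2), Steps 2 and 3 imply $\dot z=0$. So $\dot\zeta$, $\dot\mu$ and all $u^k$ vanish, as do all $\Sigma^k$. □

We can now prove the main result.

**Theorem 3.3.6.** *Let Assumption 1 hold, and let a tight lifting of $Y$ be given. For Lebesgue almost every $\theta\in\Theta$, namely for every regular $\theta$, the following holds for any Hessian bounds for $g_\theta$.*

*(i) $SIP_\theta$ has finitely many stationary points, and $\kappa>0$ in every solution of its stationarity conditions.*

*(ii) There is $\nu^*\in\mathbb N$ such that Algorithm 1, applied to $SIP_\theta$, stops after at most $\nu^*$ iterations. The number $\nu^*$ does not depend on $\epsilon\in[0,1]$, on the consistent initial tessellation, or on the choices made in Step 1. For $\epsilon=0$ the output is an exact KKT point of $SIP_\theta$, with multipliers and with indices $y^k\in Y$ satisfying $g_\theta(x,y^k)=0$.*

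*(iii) There is $h^*>0$ such that, for every tessellation $\mathcal B$ of mesh at most $h^*$, the problems $SIP_\theta(\mathcal B)$ and $SIP_\theta$ have the same stationary points and the same global minimizers. In particular, $SIP_\theta(\mathcal B)$ is then consistent whenever $SIP_\theta$ is.*

*Proof.* By Lemma 3.3.3 almost every $\theta$ is regular. Fix a regular $\theta$ and drop the subscript.

1. *Assertion: Part (i) holds.*

   By (K2), a stationary point has $0$-configurations with $S^k=0$ and arbitrarily small cubes. By Lemma 3.3.5 with $\epsilon_\nu=0$, every sequence of stationary points thus has a constant subsequence. So there are only finitely many of them. The relation $\kappa>0$ follows from (R1).

2. *Assertion: There are $h_1,\epsilon_1>0$ such that every $\epsilon$-configuration with $0\le\epsilon\le\epsilon_1$ and all $h_{B^k}\le h_1$ satisfies $\operatorname{tr}S^k\le\epsilon$ for all $k$.*

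   Otherwise there is a sequence as in Lemma 3.3.5 with $\max_k\operatorname{tr}S^{k,\nu}>\epsilon_\nu$. Along a subsequence, the lemma gives $\max_k\operatorname{tr}S^{k,\nu}\le c^2\epsilon_\nu^2\le\epsilon_\nu$ for large $\nu$. This is a contradiction.

3. *Assertion: Part (ii) holds.*

   Let $\epsilon\le\epsilon_1$. By Assertion 2, every iteration that does not stop splits a cube with edge length larger than $h_1$. Hence there are at most $1+2(h_0/h_1)^m$ iterations. For $\epsilon>\epsilon_1$, Proposition 3.3.1 gives the bound $1+2(mh_0^2/(4\epsilon_1))^{m/2}$. For $\epsilon=0$ the same proposition shows that the output solves the stationarity conditions exactly, and $\kappa>0$ by (i).

4. *Assertion: Every stationary point $x^*$ of $SIP$ lies in $M(\mathcal B)$ if the mesh is sufficiently small.*

   Otherwise there are $(y^\nu,S^\nu)\in K_{B^\nu}$ with $h_{B^\nu}\to0$ and $\breve g_{B^\nu}(x^*,y^\nu,S^\nu)>0$. We may assume $y^\nu\to\bar y$. By (3.2), (3.3) and feasibility of $x^*$, we have $\bar y\in Y$ and $g(x^*,\bar y)=0$. Take a zero $z$ associated with $x^*$. By (R3), $\bar y$ is one of its indices.

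   The numbers $t_\nu=|y^\nu-\bar y|+\sqrt{\operatorname{tr}S^\nu}$ tend to zero. They are positive because $\breve g_{B^\nu}(x^*,\bar y,0)=0$. Along a subsequence, Lemma 3.3.4 applies with $x^\nu=x^*$ and $d=0$. It gives $u=0$ and $\Sigma=0$, although $|u|+\sqrt{\operatorname{tr}\Sigma}=1$.

5. *Assertion: Part (iii) holds.*

   By Assertions 1 and 4 there is $h^*\le h_1$ such that all stationary points of $SIP$ lie in $M(\mathcal B)$ whenever the mesh is at most $h^*$. They are stationary for $SIP(\mathcal B)$, with the pairs $(y^k,0)$. Conversely, by Assertion 2 a stationary point of $SIP(\mathcal B)$ has $S^k=0$ for all $k$, so it is stationary for $SIP$.

   If $M\ne\emptyset$, global minimizers of $SIP$ exist and are stationary. Hence they lie in $M(\mathcal B)\subset M$, and the two problems have the same optimal value and the same global minimizers. If $M=\emptyset$, both problems are inconsistent. □

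**Remark 3.3.7.** The parameters with $\langle a',x\rangle+p(y)>0$ on $X\times Y$ form a nonempty open cone. Draw $\theta$ from any density on this cone, supported as close to the origin as desired. Then Theorem 3.3.6 applies with probability one, and all iterates are also feasible for the unperturbed problem. If that problem has a Slater point, $SIP_\theta$ is consistent for all small $\theta$.

### 3.4 Two examples

The first example shows that the relaxation of [25] had to be changed. The obstruction is a form of the cluster effect [10].

**Proposition 3.4.1.** *Let $m\ge2$, $n=1$, $X=[-2,2]$ and $B^0=[-1,1]^m$. Let $Y$ be the Euclidean unit ball, and let*
$$f(x)=x,\qquad g(x,y)=x^2-2+\frac1{\sqrt m}\sum_{i=1}^my_i.$$
*There is $c>0$ such that the following holds for all $\theta$ near $0$, all $\epsilon\in(0,1]$ and all $x\in X$. Suppose that $N$ axis-parallel boxes in $B^0$, of arbitrary shape, cover $Y$, and that $g_\theta(x,\cdot)\le0$ on each of them. Suppose also that some $y\in B^0$ satisfies $\operatorname{dist}(y,Y)\le\epsilon$ and $g_\theta(x,y)\ge-\epsilon$. Then $N\ge c\,\epsilon^{-(m-1)/2}$.*

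*Proof.* Write $\varphi=g_\theta(x,\cdot)$. For $\theta$ near $0$, the first and second derivatives of $\varphi$ are uniformly bounded on $B^0$, and $\partial_i\varphi\ge1/(2\sqrt m)$ there. The constants below depend only on $m$.

A maximizer $y^*$ of $\varphi$ on $Y$ lies on the unit sphere, and $\nabla\varphi(y^*)$ is parallel to $y^*$. The existence of $y$ gives $\varphi(y^*)\ge-c_1\epsilon$. For $|y'|=1$ we have $\langle y^*,y'-y^*\rangle=-\frac12|y'-y^*|^2$. Hence $\varphi(y')\ge-c_2\epsilon$ on the cap $\{y'\mid |y'|=1,\ |y'-y^*|\le\sqrt\epsilon\}$.

If a point $y'$ of the cap lies in one of the boxes $[\underline b,\overline b]$, then
$$\frac{|\overline b-y'|}{2\sqrt m}\le\varphi(\overline b)-\varphi(y')\le c_2\epsilon.$$
So the cap is covered by $N$ balls of radius $2\sqrt m\,c_2\epsilon$. The area of the cap is at least $c_3\epsilon^{(m-1)/2}$, and each ball covers an area of at most $c_4\epsilon^{m-1}$. □

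Suppose that one of the algorithms of [25] stops on this problem, started from $B^0$, with $\epsilon_{stat}<\frac12$ and $|a|\le\frac12$. Since $|f_\theta'|\ge\frac12$, some $\lambda_k$ is positive. The termination test of [25] then yields the hypotheses of the proposition with $\epsilon=\max\{2\epsilon_{act},\sqrt m\,\epsilon_Y\}$, provided this number is at most one.

On a whole neighborhood of $\theta=0$, the number of boxes of these algorithms is therefore unbounded as the tolerances tend to zero. For almost every $\theta$ in the same neighborhood, Algorithm 1 with the explicit lifting of Section 4.3 and a fixed consistent initial tessellation uses a bounded number of cubes.

**Example 3.4.2.** Let $X=[-2,2]$, $Y=B^0=[0,1]^m$, $f(x)=x$ and $g(x,y)=x^2-1$. Take $H_B=h_BI$ and the lifting of Section 4.2. The maximum of $\breve g_B$ over $K_B$ is $x^2-1+mh_B^3/8$, and it is attained only where $\operatorname{tr}S=mh_B^2/4$.

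Suppose that Step 1 always returns a $0$-configuration. Then $1\le q\le2$, and the cubes $B^k$ have maximal edge length in $\mathcal B$. So the algorithm stops only when the mesh is at most $2\sqrt{\epsilon/m}$. From a fixed start this takes order $\epsilon^{-m/2}$ iterations, and for $\epsilon=0$ it never happens. Thus the exponent in Proposition 3.3.1 is attained, and the null set in Theorem 3.3.6 cannot be omitted.

## 4 Implementation details

Let $y_B$ be the center of the cube $B$ and $r_B=\sqrt m\,h_B/2$ its radius. For cubes $B'\subset B$ we have $|y_{B'}-y_B|\le r_B-r_{B'}$.

### 4.1 Hessian bounds

If $g\in C^3$, one may take $H_B(x)=D_y^2g(x,y_B)+L_3r_BI$. Here $L_3$ is a Lipschitz constant of $D_y^2g(x,\cdot)$ on $B^0$ in the spectral norm, valid for all $x\in X$. For $C^2$ data we use difference quotients.

**Lemma 4.1.1.** *Every $g\in C^2$ has Hessian bounds. They can be constructed from values of $g$ and a modulus of continuity of $D_y^2g$ on $X\times B^0$.*

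*Proof.* With the unit vectors $e_i$, put
$$\hat H_B(x)_{ik}=\frac4{h_B^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,g\Big(x,\ y_B+\frac{h_B}4(\sigma e_i+\sigma'e_k)\Big).$$
This entry is an average of $\partial_{y_i}\partial_{y_k}g(x,\cdot)$ over points of $B$. Say that $B$ has level $j$ if $h_B=2^{-j}h_0$. The modulus of continuity provides positive numbers $\omega_j\downarrow0$ with
$$\|\hat H_B(x)-D_y^2g(x,y)\|\le\omega_j\quad\text{on }X\times B$$
in the spectral norm, for all cubes of level $j$.

Choose levels $0=j_0<j_1<\dots$ with $\omega_{j_{l+1}}\le\omega_{j_l}/3$. If $B$ has a level in $[j_l,j_{l+1})$, let $\hat B\supset B$ be the cube of level $j_l$, and set
$$H_B=\hat H_{\hat B}+2\omega_{j_l}I.$$
Then $D_y^2g+\omega_{j_l}I\preceq H_B\preceq D_y^2g+3\omega_{j_l}I$ on $X\times B$. This gives (H1) and, by the choice of the levels, (H3).

Let $L_1$ be a Lipschitz constant of $\nabla_xg$ on $X\times B^0$. Each entry of $H_B$ has a gradient of norm at most $4L_1/h_{\hat B}\le4L_1/h_B$. Since $\sum_{i,k}|S_{ik}|\le m\operatorname{tr}S$ for $S\succeq0$, (H2) holds with $L=4mL_1$. □

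### 4.2 The moment lifting

**Lemma 4.2.1.** *Let $Y\subset B^0$ be any nonempty compact set. Let $K_B$ consist of the pairs (mean, covariance matrix) of all probability measures on $Y\cap B$. This is a lifting, and it is tight at every point of $\mathcal N$.*

*Proof.* The pairs $(y,S+yy^T)$ form the convex hull of the compact set $\{(y',y'y'^T)\mid y'\in Y\cap B\}$. A random variable with values in an interval of length $h_B$ has variance at most $h_B^2/4$. This gives compactness and (K1). The covariance vanishes exactly for point masses, which gives (K2), and (K3) is clear.

If $A$ supports $Y$ at $(\bar y,w)$ and $\beta>0$, then
$$\langle w,y'-\bar y\rangle+\tfrac12(y'-\bar y)^TA(y'-\bar y)\le\beta|y'-\bar y|^2$$
for all $y'\in Y$ near $\bar y$. Integration yields (3.1). □

Linear optimization over this convex hull means optimizing a quadratic function over $Y\cap B$. This does not involve $g$, but it demands more than the test $Y\cap B\neq\emptyset$ used in [25]. The next lifting needs no global optimization over $Y$.

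### 4.3 An explicit semidefinite lifting

Let $Y=\{y\in\mathbb R^m\mid v_l(y)\le0,\ l\in\mathcal L\}\subset B^0$ with a finite set $\mathcal L$ and $v_l\in C^2$. For $\phi\in\{v_l,v_l^2\}$, apply Lemma 4.1.1 to $-\phi$. This gives constant matrices $V_{\phi,B}$ with
$$D^2\phi-\omega(h_B)I\preceq V_{\phi,B}\preceq D^2\phi\quad\text{on }B,\qquad V_{\phi,B'}\succeq V_{\phi,B}\quad\text{for }B'\subset B.$$
With a common Lipschitz constant $L_v$ of the $v_l$ on $B^0$, define
$$[\phi]_B(y,S)=\phi(y)+\tfrac12\langle V_{\phi,B},S\rangle,\qquad\delta_{l,B}=\max\{0,\ L_vr_B-v_l(y_B)\}.$$
For $B=[\underline b,\overline b]$, let $K_B$ be the set of $(y,S)\in B\times\mathbb S^m$ with

$$\begin{aligned}&S\succeq0,\qquad S_{ii}\le(y_i-\underline b_i)(\overline b_i-y_i)&&(i=1,\dots,m),\\&[v_l]_B\le0,\qquad[v_l^2]_B+\delta_{l,B}[v_l]_B\le0&&(l\in\mathcal L).\end{aligned} \tag{4.1}$$

The last constraint lifts the inequality $v_l(v_l+\delta_{l,B})\le0$, which is redundant on $Y\cap B$. It supplies the curvature that the penalty term supplies in an augmented Lagrangian [4].

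**Lemma 4.3.1.** *The sets (4.1) form a lifting. It is tight if, for every $(y,w)\in\mathcal N$, the vector $w$ is a nonnegative combination of the gradients $\nabla v_l(y)$ with $v_l(y)=0$. In particular, it is tight if the Guignard constraint qualification holds at every point of $Y$.*

*Proof.* In the variables $y$ and $S+yy^T$, the condition $S\succeq0$ is convex and the bounds on $S_{ii}$ are linear. Each $[\phi]_B$ is convex by the argument of Lemma 3.1.3 (i). This gives (K1), and $K_B$ is closed and bounded. Property (K2) holds because $v_l\ge-\delta_{l,B}$ on $B$.

For $B'\subset B$ and $(y,S)\in K_{B'}$ we have $[\phi]_B\le[\phi]_{B'}$, $0\le\delta_{l,B'}\le\delta_{l,B}$ and $[v_l]_{B'}\le0$. The bounds on $S_{ii}$ are weaker for $B$ than for $B'$. This gives (K3).

We next identify the exceptional pairs. For $\mathcal I\subset\mathcal L$, let $\mathcal M_{\mathcal I}$ be the set of points at which the $v_l$, $l\in\mathcal I$, vanish and have linearly independent gradients. If nonempty, it is a $C^2$ manifold of dimension $m-|\mathcal I|$. Call $\bar y\in Y\cap\mathcal M_{\mathcal I}$ *full* if every tangent vector of $\mathcal M_{\mathcal I}$ at $\bar y$ is a limit of quotients $(y^j-\bar y)/t_j$ with $y^j\in Y\cap\mathcal M_{\mathcal I}$ and $t_j\downarrow0$.

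In a chart, every density point of $Y\cap\mathcal M_{\mathcal I}$ is full, and for $|\mathcal I|=m$ every point of this set is full. So the points that are not full form a null subset of $\mathcal M_{\mathcal I}$. The map
$$(y,\gamma)\mapsto\Big(y,\ \sum_{l\in\mathcal I}\gamma_l\nabla v_l(y)\Big)$$
is $C^1$ on the $m$-dimensional manifold $\mathcal M_{\mathcal I}\times\mathbb R^{\mathcal I}$, so it sends null sets to $\mathcal H^m$-null sets. By the hypothesis and Carathéodory's theorem for cones, $\mathcal H^m$-almost every $(\bar y,w)\in\mathcal N$ thus satisfies
$$w=\sum_{l\in\mathcal I}\gamma_l\nabla v_l(\bar y),\qquad\gamma_l>0,$$
for some $\mathcal I$ such that $\bar y$ is a full point of $Y\cap\mathcal M_{\mathcal I}$.

Fix such a pair, a supporting matrix $A$ and $\beta>0$. All sums below run over $\mathcal I$, and all derivatives are taken at $\bar y$. Let $u$ be a tangent vector, with $y^j$ and $t_j$ as above. From $v_l(y^j)=0$ we get
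$$\langle w,y^j-\bar y\rangle=-\tfrac12t_j^2\,u^T\Big(\sum\gamma_lD^2v_l\Big)u+o(t_j^2).$$
Since $A$ supports $Y$, the matrix $A-\sum\gamma_lD^2v_l$ is negative semidefinite on the tangent space. This space is the kernel of $\sum\nabla v_l\nabla v_l^T$.

A symmetric matrix that is negative definite on the kernel of a matrix $R\succeq0$ becomes negative definite after subtracting a large multiple of $R$ [4, Lemma 1.25]. Hence there is $\rho>0$ with
$$A\preceq A'+\beta I,\qquad A':=\sum\big(\gamma_lD^2v_l+2\rho\,\nabla v_l\nabla v_l^T\big).$$

For cubes in a small neighborhood of $\bar y$ we have $\rho\,\delta_{l,B}\le\gamma_l$ for $l\in\mathcal I$. On $K_B$ it follows that
$$\gamma_l[v_l]_B+\rho[v_l^2]_B=\rho\big([v_l^2]_B+\delta_{l,B}[v_l]_B\big)+(\gamma_l-\rho\,\delta_{l,B})[v_l]_B\le0. \tag{4.2}$$
Let $W$ be as in (3.1), and let $\phi\in\{v_l,v_l^2\}$ with $l\in\mathcal I$. As the neighborhood shrinks, Taylor's formula gives, uniformly in $B$ and $(y,S)\in K_B$,
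$$[\phi]_B(y,S)=\langle\nabla\phi,y-\bar y\rangle+\tfrac12\langle D^2\phi,W\rangle+o(1)\operatorname{tr}W.$$
At $\bar y$ we have $\nabla(v_l^2)=0$ and $D^2(v_l^2)=2\nabla v_l\nabla v_l^T$. Summing (4.2) therefore yields
$$\langle w,y-\bar y\rangle+\tfrac12\langle A',W\rangle\le o(1)\operatorname{tr}W.$$
Together with $A\preceq A'+\beta I$, this proves (3.1) on a sufficiently small neighborhood.

Finally, for $(y,w)\in\mathcal N$ the vector $w$ lies in the polar of the tangent cone of $Y$ at $y$. Under the Guignard constraint qualification this polar is the cone generated by the active gradients. □

## 5 Final remarks

Once the relaxation carries second order information about both $g$ and $Y$, the positive tolerances in the termination theorem of [24, 25] can be dropped for almost every perturbation. The argument uses no local reduction of $SIP$ to a smooth finite problem. With the moment lifting it therefore covers index sets with cusps or fractal structure.

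Three limitations remain. First, $\nu^*$ and $h^*$ come from a compactness argument, and we have no estimate of their size. Tail bounds for $\nu^*$ under random perturbations of smooth data would be of interest. Second, the theorem counts subproblems and not arithmetic operations. For $\epsilon=0$ it presupposes exact stationary points of the subproblems, while for $\epsilon>0$ the accuracy (3.4)–(3.5) suffices. Third, the lower level problems (4.1) contain a semidefinite constraint and are more expensive than those of the $\alpha$BB method. We have not tested numerically when the smaller number of cubes outweighs this cost.

## Bibliography

[1] C. S. Adjiman, S. Dallwig, C. A. Floudas, A. Neumaier, *A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances*, Comput. Chem. Eng., 22 (1998), pp. 1137–1158.

[2] K. M. Anstreicher, *On convex relaxations for quadratically constrained quadratic programming*, Math. Program., 136 (2012), pp. 233–251.

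[3] E. Asplund, *Differentiability of the metric projection in finite-dimensional Euclidean space*, Proc. Amer. Math. Soc., 38 (1973), pp. 218–219.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[5] G. Bigi, R. Tomassini, *Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization*, arXiv:2611.03920, 2026.

[6] M. Cerulli, A. Oustry, C. D'Ambrosio, L. Liberti, *Convergent algorithms for a class of convex semi-infinite programs*, SIAM J. Optim., 32 (2022), pp. 2493–2526.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] H. Djelassi, A. Mitsos, *A hybrid discretization algorithm with guaranteed feasibility for the global solution of semi-infinite programs*, J. Global Optim., 68 (2017), pp. 227–253.

[9] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

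[10] K. Du, R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994), pp. 253–265.

[11] N. Dym, *Quasi branch and bound for smooth global optimization*, arXiv:2005.13728, 2020.

[12] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[13] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[14] C. A. Floudas, O. Stein, *The adaptive convexification algorithm: a feasible point method for semi-infinite programming*, SIAM J. Optim., 18 (2007), pp. 1187–1208.

[15] R. Hettich, K. O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[16] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays, Courant Anniversary Volume, Interscience, New York, 1948, pp. 187–204.

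[17] H. Th. Jongen, G. Zwier, *On regular semi-infinite optimization*, in Infinite Programming, E. J. Anderson and A. B. Philpott, eds., Springer, Berlin, 1985, pp. 53–64.

[18] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[19] C. Melcher, Z. Alizadeh, L. Hiett, A. Jalilzadeh, E. Yazdandoost Hamedani, *Semi-infinite nonconvex constrained min-max optimization*, arXiv:2510.12007, 2025.

[20] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[21] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] T. Seidel, K.-H. Küfer, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798, 2019.

[23] N. Z. Shor, *Quadratic optimization problems*, Soviet J. Comput. Systems Sci., 25 (1987), pp. 1–11.

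[24] O. Stein, P. Steuermann, *The adaptive convexification algorithm for semi-infinite programming with arbitrary index sets*, Math. Program., 136 (2012), pp. 183–207.

[25] H.-P. Steuermann, *Adaptive Algorithms for Semi-Infinite Programming with Arbitrary Index Sets*, Dissertation, Karlsruher Institut für Technologie, 2011.

[26] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.

[27] S. Wang, Y. Yuan, *Feasible method for semi-infinite programs*, SIAM J. Optim., 25 (2015), pp. 2537–2560.
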